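\documentclass[journal,10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}

\newcommand{\real}{\mathbb{R}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\Xf}{\mathcal{X}_{\mathrm{free}}}
\newcommand{\Xg}{\mathcal{X}_{\mathrm{goal}}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\title{Tracing Values Along Paths: A Short Convergence Proof for iPolicy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the convergence theorem of Zhao, Jha, Wang and Zhu for the feedback motion planner iPolicy. The setting is theirs: Lipschitz dynamics with convex velocity sets, compact state and control spaces, and their conditions on the resolutions. We make explicit that the free and goal regions are closed and that samples are independent and uniform. The proof traces a stored value back through the updates that produced it. A trace of bounded cost meets only recent graphs, so it can be compared directly with a trajectory of the robot. No contraction estimate, discrete fixed point or viability theorem is used. The argument gives almost sure convergence at every free state, with no exceptional set, and it allows any positive recursion depth.
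\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{feedback} motion planner must tell a robot how to reach its goal from every state. When the cost is time, the central object is the minimal traveling time function, which obstacles and differential constraints can make discontinuous or infinite. The iPolicy algorithm of Zhao, Jha, Wang and Zhu~\cite{ZJWZ} estimates this function on a growing random sample. Each iteration adds one state, refines the discretization and applies Bellman updates to some of the samples. Their main result \cite[Theorem~V.1]{ZJWZ} states that, with probability one, the estimates converge outside a set of small measure.

The proof in \cite{ZJWZ} passes through the fixed point of the Bellman operator on each graph. It derives the convergence of these fixed points from viability theory~\cite{CQS} and makes it uniform off a small set by Egorov's theorem. It then shows that the estimates keep up with the moving fixed points, using contraction bounds on one graph, between consecutive graphs and over windows of graphs.

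The fixed points can be bypassed. Let $\epsilon_k$ be the time step at iteration $k$. A stored value was computed from values of neighbors at most a constant number $L$ of iterations earlier, and those were computed in the same way. Following this history along a path of cost $\tau$ takes $O(\tau/\epsilon_k)$ steps and goes back $O(L\tau/\epsilon_k)$ iterations. The conditions on the resolutions force $k\epsilon_k\to\infty$, so only graphs with indices in $[k/2,k]$ are met. All of them approximate the dynamics well.

\textbf{Contributions.}
We turn this observation into a complete proof of \cite[Theorem~V.1]{ZJWZ}, with closed free and goal regions and independent uniform samples. Choosing the neighbors along a given trajectory bounds the estimate from above. Choosing the minimizing neighbors produces a trajectory and bounds it from below. Beyond elementary real analysis, we use only the Borel--Cantelli lemma and the Arzel\`a--Ascoli theorem. The exceptional set turns out to be empty, and the discount assumption of \cite{ZJWZ} is replaced by a weaker condition that admits constant recursion depth.

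\textbf{Organization.}
Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:notation} fixes notation. Sections~\ref{sec:problem} and~\ref{sec:algorithm} state the problem, the algorithm and the theorem. Section~\ref{sec:analysis} contains the proof. Section~\ref{sec:discussion} comments on the formulation, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}
The discretization in iPolicy is due to Cardaliaguet, Quincampoix and Saint-Pierre, who prove convergence when each discrete problem is solved exactly \cite[Corollary~3.7]{CQS}. Inclusion \eqref{eq:euler} below is the consistency estimate for which their perturbation radius was designed. Schemes that solve each discrete problem only partially have been studied for stochastic control~\cite{HKF} and for teams of robots~\cite{JZR,ZZ}. The analyses in \cite{HKF,ZZ}, like that in \cite{ZJWZ}, compare the iterates with discrete fixed points.

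The closest statement to ours outside \cite{ZJWZ} is that of Mueller, Zhu, Karaman and Frazzoli \cite[Theorem~3.1]{MZKF}. For their related algorithm iGame, they already assert convergence at every free state with single Bellman updates and bounded delays. In iGame, a sample that skips an update takes a minimum over nearby samples, whereas in iPolicy it keeps its value. Their theorem also involves discrete fixed points, and its proof is deferred to a longer version.

The tools we use are classical. Reading an estimate as the length of a path is standard for asynchronous shortest path algorithms; see \cite[Section~15.4]{Lynch} and \cite[Lemma~4.1.1]{Aspnes}. Overestimates and underestimates are treated separately in \cite{MBD}. Following a trajectory by nearby samples is familiar from sampling-based planning~\cite{KF}. The passage from polygons to a trajectory is the usual compactness argument for convex differential inclusions~\cite{Filippov,AC}. Lemma~\ref{lem:cover} is a variant of known strong laws for random coverage, such as \cite[Proposition~4.9]{Penrose}, and we prove it by the standard net and subsequence argument. What we add is the reduction in Lemmas~\ref{lem:origin} and~\ref{lem:recent}, which lets these tools act directly on the values that iPolicy stores.

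\section{Notations and Notions}\label{sec:notation}
We write $\|\cdot\|$ for the Euclidean norm on $\real^n$, $\BB$ for the closed unit ball, $\mu$ for Lebesgue measure and $C_n\triangleq\mu(\BB)$. Sums of sets are Minkowski sums, and $f(x,\UU)\triangleq\{f(x,u):u\in\UU\}$. The minimum or infimum of an empty set of times is $+\infty$. The Kruzhkov transform $\Psi(t)\triangleq1-e^{-t}$ is an increasing homeomorphism from $[0,+\infty]$ onto $[0,1]$. We twice use the fact that the average of a function with values in a compact convex set lies in that set.

\section{Problem Formulation}\label{sec:problem}
The robot obeys $\dot x=f(x,u)$, with states in $\XX\subseteq\real^n$ and controls in a subset $\UU$ of a Euclidean space. We keep the labels of \cite{ZJWZ} for the hypotheses. Its conditions (A3) and (A8) are not needed.

\begin{assumption}\label{as:system}
The system satisfies:
\begin{enumerate}[leftmargin=2.8em]
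\item[\textbf{(A1)}] $\XX$ and $\UU$ are nonempty compact sets;
\item[\textbf{(A2)}] $f(x,\cdot)$ is continuous for each $x$, and $f(\cdot,u)$ is $l$-Lipschitz for each $u$;
\item[\textbf{(A4)}] $f(x,\UU)$ is convex for each $x\in\XX$.
\end{enumerate}
The free region $\Xf$ and the goal region $\Xg$ are nonempty closed subsets of $\XX$.
\end{assumption}

Closed constraint and target sets are part of the framework of \cite{CQS} adopted in the appendix of \cite{ZJWZ}. Remark~\ref{rem:closed} shows that the theorem can fail without closedness and identifies the limit in that case. The algorithm may evaluate $f$ slightly outside $\XX$, and (A2) is understood to hold there too. Put $M\triangleq\max_{\XX\times\UU}\|f\|$.

A \emph{feasible path from $x$ of duration $\tau$} is an absolutely continuous map $\phi:[0,\tau]\to\Xf$ with $\phi(0)=x$, $\phi(\tau)\in\Xg$ and
\[
\dot\phi(t)\in f(\phi(t),\UU)\quad\text{for almost every }t.
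\]
Such a path is $M$-Lipschitz. The minimal traveling time $\TT^*(x)$ is the infimum of these durations, and $\varTheta^*\triangleq\Psi\circ\TT^*$. Remark~\ref{rem:policy} checks that $\TT^*(x)$ is also the minimum over feedback policies.

\section{The Incremental Policy (iPolicy) Algorithm}\label{sec:algorithm}

\subsection{Algorithm statement}
The inputs are a finite set $V_0$, an integer staleness threshold $P\ge0$, and fixed sequences of spatial resolutions $d_k$, temporal resolutions $\epsilon_k$ and integer recursion depths $m_k\ge0$. The set of samples at iteration $k$ is $V_k$. Define
\begin{align*}
h_k&\triangleq\epsilon_k-d_k,&
\rho_k&\triangleq2d_k+l\epsilon_k(d_k+M\epsilon_k),\\
A_k&\triangleq\Xf+d_k\BB,&
G_k&\triangleq\Xg+(M\epsilon_k+d_k)\BB.
\end{align*}
The neighbors of a sample $y$ at iteration $k$ form the set
\[
F_k(y)\triangleq\big(y+\epsilon_kf(y,\UU)+\rho_k\BB\big)\cap A_k\cap V_k.
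\]

Algorithms~1--3 of \cite{ZJWZ} store transformed values. Since $\Psi(h+a)=\Psi(h)+e^{-h}\Psi(a)$, they read as follows in units of time. Every point of $V_0$ has initial value $0$. Iteration $k\ge1$ has two steps.
\begin{enumerate}
\item Draw $x_k$ uniformly from $A_k$, independently of the earlier samples, and set $V_k=V_{k-1}\cup\{x_k\}$. The initial value of $x_k$ is $0$ if $x_k\in G_k$ and $+\infty$ otherwise. The other samples keep their values.
\item At each scheduled sample $y$, store the output of $\texttt{BackProp}(y,m_k)$. A sample is scheduled in its first iteration and every $P+1$ iterations thereafter, as long as it lies in $A_k$.
\end{enumerate}
The sampling law is left implicit in \cite{ZJWZ}; we follow \cite{MZKF}, from which \cite{ZJWZ} takes its dispersion bound. The schedule in step~2 is the one that the staleness counters of \cite{ZJWZ} produce.

If $y\in G_k$ or $m=0$, the call $\texttt{BackProp}(y,m)$ returns the value stored at $y$. Otherwise it computes $a_z=\texttt{BackProp}(z,m-1)$ for each $z\in F_k(y)$ and returns
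\[
h_k+\min_{z\in F_k(y)}a_z.
\]
We call this a \emph{backup} at $y$. The proof is the same whether or not the inner calls also store their results.

Let $\TT_k(y)$ be the value stored at $y$ at the end of iteration $k$. The estimate denoted by $\varTheta_k^{m_k}$ in \cite{ZJWZ} is $\Psi\circ\TT_k$.

\begin{assumption}\label{as:resolution}
For $k\ge1$ the resolutions satisfy:
\begin{enumerate}[leftmargin=2.8em]
\item[\textbf{(A5)}] $d_k\ge B(\log|V_k|/|V_k|)^{1/n}$ for a constant $B>(\mu(\XX)/C_n)^{1/n}$;
\item[\textbf{(A6)}] $\epsilon_k$ and $d_k/\epsilon_k$ are nonincreasing and tend to $0$;
\item[\textbf{(A7)}] $\epsilon_k>d_k$.
\end{enumerate}
\end{assumption}
Here $|V_k|=|V_0|+k$ almost surely. By (A6), $d_k$ is nonincreasing, and so are the sets $A_k$ and $G_k$. By (A7), all values are nonnegative.

\subsection{Performance guarantee}
We require only that backups actually take place.

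\begin{assumption}\label{as:depth}
There is an integer $L$ such that, for all large $k$, the open interval $(k-L,k)$ contains $P+1$ consecutive integers $j$ with $m_j\ge1$.
\end{assumption}

If every $m_k$ is positive, this holds with $L=P+2$. It also follows from \cite[Assumption~V.2]{ZJWZ}. That assumption provides $T\ge0$ and $\bar\beta<1$ such that
\[
\prod_{t=0}^{T}\max_{j\in I_t}e^{-m_jh_j}\le\bar\beta
\]
whenever $I_0,\dots,I_T$ are adjacent blocks of $P+1$ consecutive, sufficiently large indices. Some factor is then less than $1$, so $m_j\ge1$ throughout that block. We may therefore take $L=(T+1)(P+1)+1$.

Thus the next theorem contains \cite[Theorem~V.1]{ZJWZ}, with an empty exceptional set.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:system}, \ref{as:resolution} and~\ref{as:depth}, with probability one,
\[
\lim_{k\to\infty}\ \min_{y\in(x+d_k\BB)\cap V_k}\varTheta_k^{m_k}(y)=\varTheta^*(x)
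\]
simultaneously for all $x\in\Xf$.
\end{theorem}

\section{Analysis}\label{sec:analysis}
We show that
\[
\tilde\TT_k(x)\triangleq\min_{y\in(x+d_k\BB)\cap V_k}\TT_k(y)
\]
converges to $\TT^*(x)$ in $[0,+\infty]$.

\subsection{Preliminaries}
Randomness enters only through the first lemma.

\begin{lemma}\label{lem:cover}
With probability one, for all large $k$,
\begin{equation}\label{eq:cover}
\dist(x,V_{k-L})<d_k\quad\text{for all }x\in\Xf.
\end{equation}
\end{lemma}
\begin{proof}
Put $r_k=(\log k/k)^{1/n}$, so that $\liminf d_k/r_k\ge B$ by (A5). Choose $0<b<b'<B$ and $\nu$ with $\mu(\XX)<\nu<C_nb^n$, and let $\gamma=C_nb^n/\nu>1$. The sets $A_j$ decrease to $\Xf$, so $\mu(A_j)\le\nu$ for all $j$ beyond some $j_0$.

For large $k$, a ball of radius $br_k$ centered in $\Xf$ lies in $A_j$ for every $j\le k$. It therefore misses $V_k$ with probability at most
\[
\Big(1-\frac{\gamma\log k}{k}\Big)^{k-j_0}=O(k^{-\gamma}).
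\]
Take as centers a maximal $(b'-b)r_k$-separated subset of $\Xf$, which has $O(r_k^{-n})=O(k)$ points. By the union bound,
\begin{equation}\label{eq:net}
\Xf\subseteq V_k+b'r_k\BB
\end{equation}
except with probability $O(k^{1-\gamma})$.

Fix an integer $q>1/(\gamma-1)$. By the Borel--Cantelli lemma, almost surely \eqref{eq:net} holds at all large indices of the form $i^q$. Given $k$, take the largest $i$ with $i^q\le k-L$. Then $V_{i^q}\subseteq V_{k-L}$. Also $i^q/k\to1$, so $b'r_{i^q}<d_k$ for large $k$.
\end{proof}

From now on, fix a run in which \eqref{eq:cover} holds for all large $k$.

\subsection{Tracing values across graphs}
A \emph{$k$-value} of a sample $y$ is a value that is stored at $y$, or returned by a call of \texttt{BackProp} at $y$, at some moment of iteration $k$. It is either the initial value of $y$ or the result of a backup at $y$ in an iteration $j\le k$. The next lemma says that, away from the goal, it comes from a recent backup.

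\begin{lemma}\label{lem:origin}
For all large $k$ the following holds. Let $a$ be a $k$-value of $y\in V_k\cap A_k$, and suppose that $y\in V_{k-L}$ or $a<\infty$. Then either
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2em]
\item $a=0$ and $y\in G_{k-L}$; or
\item for some $j\in(k-L,k]$ we have $y\notin G_j$ and
\[
a=h_j+\min_{z\in F_j(y)}a_z,
\]
where each $a_z$ is a $j$-value of $z$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $a$ results from a backup made after iteration $k-L$, then (ii) holds. Suppose it does not.

If $y\notin V_{k-L}$, then $a$ is the initial value that $y$ received in some iteration $j>k-L$. It is finite, so $a=0$ and $y\in G_j\subseteq G_{k-L}$.

Now let $y\in V_{k-L}$. Since $y\in A_j$ for all $j\le k$, Assumption~\ref{as:depth} shows that $y$ was scheduled in some iteration $j\in(k-L,k)$ with $m_j\ge1$. If $y$ were outside $G_j$, a backup would have overwritten its value then, and $a$ would result from that backup or a later one. Hence $y\in G_j$, and so $y\in G_i$ for all $i\le j$. Thus $y$ had initial value $0$ and no backup up to iteration $j$. This gives (i).
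\end{proof}

In case (ii) we may choose any $z\in F_j(y)$ and step from the triple $(k,y,a)$ to $(j,z,a_z)$. Note that $z\in V_j\cap A_j$. A \emph{trace from iteration $k$} is a sequence $(k_i,y_i,a_i)_{i=0}^N$ with $k_0=k$ obtained by such steps. Its \emph{cost} is $s_N$, where $s_i\triangleq h_{k_1}+\dots+h_{k_i}$. By (ii),
\begin{equation}\label{eq:trace}
a_0\le s_N+a_N,
\end{equation}
with equality if every step chooses a minimizing $z$.

\begin{lemma}\label{lem:recent}
Fix $\tau<\infty$. For all large $k$, every trace from iteration $k$ of cost at most $\tau$ has at most $k/(2L)$ steps, and all its indices $k_i$ lie in $[k/2,k]$.
\end{lemma}
\begin{proof}
Let $c=1-d_1/\epsilon_1>0$. By (A6), $h_j\ge c\epsilon_j\ge c\epsilon_k$ for $j\le k$, so $N\le\tau/(c\epsilon_k)$. By (A7) and (A5), $k\epsilon_k>kd_k\to\infty$. Hence $N\le k/(2L)$ for large $k$. Each step lowers the index by at most $L$.
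\end{proof}

Consequently, once $k$ is large, Lemma~\ref{lem:origin} and \eqref{eq:cover} are available at every index of such a trace and at the $L$ indices below it.

\subsection{Comparison with feasible paths}
For the upper bound we steer the trace along a given path.

\begin{lemma}\label{lem:upper}
If there is a feasible path $\phi$ from $x$ of duration $\tau$, then $\tilde\TT_k(x)\le\tau$ for all large $k$.
\end{lemma}
\begin{proof}
For large $k$ we build a trace such that, with $t_i=\epsilon_{k_1}+\dots+\epsilon_{k_i}$,
\begin{equation}\label{eq:shadow}
t_i\le\tau,\qquad y_i\in V_{k_i-L},\qquad\|y_i-\phi(t_i)\|<d_{k_i}.
\end{equation}
Choose $y_0$ by \eqref{eq:cover} and put $a_0=\TT_k(y_0)$. Suppose the trace has been built up to step $i$. Its cost is at most $t_i\le\tau$, so Lemmas~\ref{lem:recent} and~\ref{lem:origin} apply. In case (i) we stop.

In case (ii), let $j$ be the index it provides, so that $d_{k_i}\le d_j$. Then $t_i+\epsilon_j\le\tau$, since otherwise $\|y_i-\phi(\tau)\|<d_j+M\epsilon_j$ and $y_i\in G_j$. Almost everywhere on $[t_i,t_i+\epsilon_j]$, the velocity $\dot\phi$ lies in the compact convex set $f(\phi(t_i),\UU)+lM\epsilon_j\BB$. Averaging, and then replacing $\phi(t_i)$ by $y_i$ with (A2), we obtain
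\begin{equation}\label{eq:euler}
\phi(t_i+\epsilon_j)-\phi(t_i)\in\epsilon_jf(y_i,\UU)+l\epsilon_j(d_j+M\epsilon_j)\BB.
\end{equation}
By \eqref{eq:cover} there is $z\in V_{j-L}$ with $\|z-\phi(t_i+\epsilon_j)\|<d_j$. Then $z\in A_j$, and $z-y_i$ differs from the left side of \eqref{eq:euler} by at most $2d_j$. Hence $z\in F_j(y_i)$, and stepping to $z$ preserves \eqref{eq:shadow}.

By Lemma~\ref{lem:recent} the construction stops, necessarily with $a_N=0$. Now \eqref{eq:trace} gives $\tilde\TT_k(x)\le a_0\le s_N\le\tau$.
\end{proof}

For the lower bound we let the trace follow the minimizers.

\begin{lemma}\label{lem:lower}
If $x\in\Xf$ and $\lambda\triangleq\liminf_k\tilde\TT_k(x)$ is finite, then there is a feasible path from $x$ of duration $\lambda$.
\end{lemma}
\begin{proof}
Let $k\to\infty$ along a subsequence on which $\tilde\TT_k(x)\to\lambda$ and $\tilde\TT_k(x)\le\lambda+1$. Start a trace at a sample $y_0\in(x+d_k\BB)\cap V_k\subseteq A_k$ with $a_0=\TT_k(y_0)=\tilde\TT_k(x)$, and choose a minimizing $z$ at each step. Equality in \eqref{eq:trace} keeps the values finite and the cost at most $\lambda+1$. By Lemmas~\ref{lem:origin} and~\ref{lem:recent}, for large $k$ the trace ends in case (i), with
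\[
s_N=\tilde\TT_k(x),\qquad y_N\in G_{k_N-L},\qquad k_i\ge k/2\ \text{ for all }i.
\]

Let $p_k:[0,\lambda+1]\to\real^n$ satisfy $p_k(s_i)=y_i$, be affine between these times, and be constant after $s_N$. Consider the segment $(s_i,s_{i+1})$ and write $j=k_{i+1}$. Since $y_{i+1}\in F_j(y_i)$ and $\|f(y_i,\cdot)\|\le M+ld_1$, on this segment
\begin{equation}\label{eq:velocity}
\dist\big(\dot p_k,f(y_i,\UU)\big)\le\frac{(M+ld_1)d_j+\rho_j}{h_j}=o(1)
\end{equation}
by (A6). Here and below, $o(1)$ is uniform over the segments, because $j\ge k/2$.

The $p_k$ thus have a common Lipschitz constant $\Lambda$, and $p_k(0)\to x$. By the Arzel\`a--Ascoli theorem, a further subsequence converges uniformly to a Lipschitz map $\phi$ with $\phi(0)=x$. The segments have length $o(1)$, the vertices are within $o(1)$ of $\Xf$, and $y_N$ is within $o(1)$ of $\Xg$. Both sets are closed and $s_N\to\lambda$, so $\phi$ stays in $\Xf$ and $\phi(\lambda)\in\Xg$.

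It remains to check the dynamics. Fix $0\le t<t+\delta<\lambda$, so that $t+\delta<s_N$ for large $k$. Each segment that meets $[t,t+\delta]$ starts within $\Lambda\delta+o(1)$ of $\phi(t)$. By \eqref{eq:velocity} and (A2), its velocity lies in the compact convex set $f(\phi(t),\UU)+(l\Lambda\delta+o(1))\BB$. Averaging over $[t,t+\delta]$ and letting $k\to\infty$ gives
\[
\frac{\phi(t+\delta)-\phi(t)}{\delta}\in f(\phi(t),\UU)+l\Lambda\delta\,\BB.
\]
Letting $\delta\to0$, we get $\dot\phi(t)\in f(\phi(t),\UU)$ at every $t\in(0,\lambda)$ where $\phi$ is differentiable. So $\phi$ restricted to $[0,\lambda]$ is feasible.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
The event of Lemma~\ref{lem:cover} has probability one and does not depend on $x$. On it, Lemmas~\ref{lem:upper} and~\ref{lem:lower} give
\[
\limsup_{k\to\infty}\tilde\TT_k(x)\le\TT^*(x)\le\liminf_{k\to\infty}\tilde\TT_k(x)
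\]
for every $x\in\Xf$; each inequality is trivial when its right side is infinite. Applying $\Psi$ proves the theorem.
\end{proof}

\section{Discussion}\label{sec:discussion}
Two remarks relate our formulation to the wording of \cite{ZJWZ}. Neither is used in Section~\ref{sec:analysis}.

\begin{remark}[Feedback policies]\label{rem:policy}
In \cite{ZJWZ}, $\TT^*(x)$ is introduced as a minimum over policies $\pi:\XX\to\UU$ and later identified with the minimal time function of \cite{CQS}. The two agree when closed-loop trajectories are absolutely continuous solutions of $\dot\phi=f(\phi,\pi(\phi))$ and the fastest one counts if there are several. Indeed, a closed-loop trajectory that reaches the goal within $\Xf$ is a feasible path. Conversely, if $\TT^*(x)<\infty$, then Theorem~\ref{thm:main} and Lemma~\ref{lem:lower} give a feasible path $\phi$ of duration $\TT^*(x)$. It is injective, since removing a loop would shorten it. We can therefore define $\pi(\phi(t))$ to be a control that produces $\dot\phi(t)$ whenever one exists, and define $\pi$ arbitrarily elsewhere.
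\end{remark}

\begin{remark}[Regions that are not closed]\label{rem:closed}
If $\Xf$ or $\Xg$ is not closed, the same proof shows that the estimates converge to the minimal traveling time for the closures. Lemma~\ref{lem:cover} holds for the closure of $\Xf$. The distance bounds in Lemma~\ref{lem:upper} are strict, so they still imply membership in $A_j$ and $G_j$. Lemma~\ref{lem:lower} produces a path that is feasible for the closures.

The conclusion for the original regions therefore holds exactly at the states where taking closures leaves the minimal time unchanged. It can fail on a set of positive measure. Take $\XX=\UU=[-1,1]$, $f(x,u)=u$, $\Xg=\{1\}$ and $\Xf=\XX\setminus\{0\}$. No path in $\Xf$ leads from $x<0$ to the goal, yet $\tilde\TT_k(x)\to1-x$.
\end{remark}

\section{Conclusions and Future Work}\label{sec:conclusion}
Under Assumptions~\ref{as:system}, \ref{as:resolution} and~\ref{as:depth}, the estimates of iPolicy converge almost surely at every free state. The reason is that values travel along a path of bounded duration in $o(k)$ iterations, which makes it unnecessary to solve any single graph. Like the original theorem, ours concerns the value estimates. It gives no rate of convergence and no guarantee for a controller extracted after finitely many iterations. It would be interesting to see whether traces give such bounds under a controllability hypothesis.

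\end{document}
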